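\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\fp}{\mathrm{fp}}
\newcommand{\Bin}{\mathrm{Bin}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp Thresholds for Strategy-Proof Voting\\ with Beliefs on a Known Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leung, Lui and Pass showed that good strategy-proof voting rules exist when voters hold coarse i.i.d.\ beliefs and the electorate is large enough. We determine how large it must be, including the leading constant, when the number $m\ge3$ of candidates is fixed and all probabilities in a belief are multiples of a known mesh $1/K$, with $K\to\infty$. Let $F$ be any deterministic rule that depends only on vote shares and has a nowhere dense set of ties. A strategy-proof randomized rule that agrees with $F$ with high probability away from ties needs
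\[
\bigl(2\pi^2\tau(1-\tau)+o(1)\bigr)\,K^2/\ln K
\]
voters, and this many suffice. Here $\tau=\tau(F)$ measures how large two blocs can be if members of one gain by voting like the other. For plurality and instant runoff the constant is $4\pi^2/9$. Optimizing over all rules, the constant is $5\pi^2/18$ for electing clear majority winners with high probability. For clear Condorcet winners it is $5\pi^2/18$ if $m=3$ and $3\pi^2/8$ if $m\ge4$. The lower bounds also hold in the original model, where the mesh is unknown, and show that the exponent $2$ approached by the analysis of Leung, Lui and Pass cannot be lowered.
\end{abstract}

\section{Introduction}

With three or more candidates, a voting rule that never rewards lying can do very little. A deterministic onto rule of this kind is a dictatorship \cite{Gib73,Sat75}, and a Pareto efficient randomized one is a random dictatorship \cite{Gib77}. For anonymous rules, the latter conclusion survives when each voter believes that the other ballots are independent and identically distributed (i.i.d.) \cite{McL11,LLP14,LLP15}.

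Leung, Lui and Pass \cite{LLP14} found a way out. They call a belief $\alpha$-\emph{coarse} if its probabilities lie on a uniform grid of mesh at least $\alpha$. They give variants of plurality and instant runoff that are strategy-proof for $\alpha$-coarse i.i.d.\ beliefs and $\alpha$-coarse utilities, once the number $n$ of voters is polynomial in $K=1/\alpha$. Their argument works for $n\ge K^{2+\delta}$, for any fixed $\delta>0$ and large $K$. (Their statements round the exponent up to an integer.) They prove no lower bound on $n$.

\paragraph{How many voters does a grid require?} We study a single grid of mesh $1/K$ that is known to the designer, as when beliefs are stated in whole percentages. The natural guess is $K^2$ voters, since that many ballots are needed to tell two neighboring beliefs apart in the bulk of the simplex. The truth is smaller by a logarithmic factor. At that scale there is a sharp threshold, and its location depends on the rule we wish to imitate.

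Say that a rule $F$ has a \emph{bloc manipulation of size $\tau$} if some voters with ordering $P$ gain by reporting $Q$, while each of $P$ and $Q$ is reported by at least a $\tau$ fraction of the electorate both before and after the lie. The \emph{bloc index} $\tau(F)\in[0,1/2]$ is the supremum of these sizes, ignoring ties. Put
\[
H(\tau)=2\pi^2\tau(1-\tau).
\]
The number $m\ge3$ of candidates is fixed throughout, and $K\to\infty$.

\begin{theorem}[Informal]
Let $F$ be a deterministic rule that depends only on vote shares and has a nowhere dense set of ties. Consider randomized rules that are strategy-proof for i.i.d.\ beliefs of mesh $1/K$ and agree with $F$ with high probability away from ties. The number of voters that is necessary and sufficient for such a rule to exist is $(H(\tau(F))+o(1))K^2/\ln K$.
\end{theorem}

A designer may care only about a property of the outcome, and be free to use any randomized rule that has it. We find the threshold for two classical properties.

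\begin{theorem}[Informal]
In the same setting, let $1/2\le\beta<1$. For electing with high probability any candidate whose share of first places is clearly above $\beta$, the threshold constant is $H((1-\beta)/3)$. For electing clear Condorcet winners with high probability, it is $H(1/6)$ if $m=3$ and $H(1/4)$ if $m\ge4$.
\end{theorem}

\begin{center}
\begin{tabular}{lcc}
\hline
Goal & $\tau$ & Threshold for $n\ln K/K^2$\\
\hline
Majority winner & $1/6$ & $5\pi^2/18\approx2.74$\\
Condorcet winner, $m=3$ & $1/6$ & $5\pi^2/18\approx2.74$\\
Condorcet winner, $m\ge4$ & $1/4$ & $3\pi^2/8\approx3.70$\\
Plurality; instant runoff & $1/3$ & $4\pi^2/9\approx4.39$\\
Borda & $(m-1)/(2m+1)$ & $2\pi^2(m-1)(m+2)/(2m+1)^2$\\
\hline
\end{tabular}
\end{center}

Above the threshold, our rules are anonymous and exactly strategy-proof for all utilities. For plurality, instant runoff and the majority goals they are also exactly Pareto efficient. Below the threshold, no rule works even if it is not anonymous, utilities are coarse, and gains of $o(1/n)$ are tolerated.

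\paragraph{Known and unknown mesh.} The rules of \cite{LLP14} handle all meshes of size at least $1/K$ at once. Our lower bounds therefore apply to that model, and the exponent $2$ is optimal there (Corollary \ref{cor:rate}). Our constructions use the value of $K$, and we make no claim that they work for an unknown mesh. Our bound on their error probability is polynomially small in $K$, whereas the bound in \cite{LLP14} is exponentially small.

\subsection{Our Construction}

The distribution of the winner is a polynomial in the belief $\phi$. The effect of one voter's report is a derivative of this polynomial, so strategy-proofness restricts its gradient at the grid points.

\paragraph{Step 1: Changing slopes on the grid.} The function $\sin(2\pi Kp)/(2\pi K)$ has value $0$ and slope $1$ at each multiple $p$ of $1/K$. Adding a multiple of it, with $p=\phi(Q)$, lets us prescribe the effect of reporting $Q$. The randomness of $n$ ballots damps this wave by a factor of about $\exp(-H(p)K^2/n)$. To compensate, the rule must oscillate with amplitude about
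\[
K^{-1}\exp\bigl(H(p)K^2/n\bigr).
\]
When $n=\theta K^2/\ln K$, the amplitude tends to zero if $H(p)<\theta$. The incentives attached to sufficiently rare orderings can thus be rewritten at negligible cost.

\paragraph{Step 2: Handling the large blocs.} We run $F$ on a small random committee. If $F$ has no manipulation between large blocs, then each large bloc already gets its favorite among the outcomes that the reports of large blocs can produce. We use Step 1 to offer all other voters that same menu. The lower bound shows that nothing better is possible. By Poisson summation, the incentive constraints between two large blocs extend, after slight smoothing, from the grid to the continuum.

\subsection{Other Related Work}

The model comes from \cite{LLP14}, which is the closest earlier work. Majumdar and Sen \cite{MS04} study incentive compatibility for the uniform prior and for generic independent priors. Birrell and Pass \cite{BP11}, N\'u\~nez and Pivato \cite{NP19}, and Azevedo and Budish \cite{AB19} obtain approximate or exact truthfulness in large populations from the small influence of one agent. McLennan \cite{McL11} exploits the polynomial dependence of payoffs on the belief, and Carroll \cite{Car11} accumulates incentive constraints along paths of i.i.d.\ beliefs. We use both ideas.

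A logarithmic gain in the resolution of binomial mixtures is known in statistics. Vinayak, Kong, Valiant and Kakade \cite{VKVK19} obtain one by showing that the Chebyshev polynomial of degree $k$ has Bernstein coefficients at most $(n+1)e^{k^2/n}$ in degree $n$. Lemma \ref{lem:sine} is an estimate of that kind, but we need the exact exponent at each location and cannot afford a polynomial prefactor. Its proof starts from Hermite's integral for the Pad\'e approximants of the exponential. The smoothing kernel in our lower bound is a standard one \cite[Section 1.3]{Hor83}.

Beno\^it \cite{Ben02} showed that strategy-proofness conflicts with electing a candidate whom all but one voter rank first. Lemma \ref{lem:four} is a statement of this type that uses only four orderings. The split between three and four candidates for Condorcet winners parallels the no-show paradox \cite{Mou88}. For a different numerical index of manipulability, see \cite{BCH26}.

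\subsection{Outline of Paper}

Section \ref{sec:prelim} gives the definitions and the formal main theorem. Section \ref{sec:pos} presents the general construction and its examples, and Section \ref{sec:neg} presents the matching impossibility results. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Let $\C$ be the set of $m\ge3$ candidates and $\P$ the set of strict orderings of $\C$. We write $xPy$ if $P$ ranks $x$ above $y$. A word such as $bca$ denotes the ordering that starts with these candidates and lists the others in one fixed order. Let $\Delta\subset\R^{\P}$ be the simplex of distributions on $\P$, with vertices $e_P$. A point $\phi\in\Delta$ is either a belief or a vector of vote shares. It is \emph{interior} if it has full support. The shares of a profile $\vec P\in\P^n$ are denoted $\sh(\vec P)$, and $\fp_x(\phi)$ is the share that ranks $x$ first.

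A \emph{voting rule} is a map $v:\P^n\to\Delta(\C)$, and $v(x,\vec P)$ is the probability that $x$ wins. We identify candidates with unit vectors in $\R^{\C}$. A rule is \emph{anonymous} if it is symmetric in the voters. It is \emph{Pareto efficient} if it never elects a candidate to whom some other candidate is unanimously preferred. A utility $u\in[0,1]^{\C}$ is \emph{consistent} with $P$ if $xPy$ implies $u(x)>u(y)$. It is $1/K$-\emph{coarse} if its distinct values differ by at least $1/K$. For lotteries, $\pi\succeq_P\pi'$ means that $u\cdot\pi\ge u\cdot\pi'$ for all $u$ consistent with $P$. Equivalently, $\pi$ gives each top segment of $P$ at least as much probability as $\pi'$ does.

For a function $w$ on $\P^n$, define the polynomial $\bar w(\phi)=\sum_{\vec P}w(\vec P)\prod_i\phi(P_i)$. Let $\partial_{PQ}$ be the derivative in the direction $e_P-e_Q$. By the product rule,
\begin{equation}\label{eq:deriv}
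\partial_{PQ}\bar w(\phi)=\sum_{i=1}^n\E_{\vec P_{-i}\sim\phi^{n-1}}\bigl[w(\vec P_{-i},P)-w(\vec P_{-i},Q)\bigr].
\end{equation}

\subsection{Strategy-Proofness with respect to a Grid of Beliefs}

Let $\Phi_K=\Delta\cap\frac1K\Z^{\P}$. A \emph{family} is a sequence of rules $v_K$ with $n_K$ voters, indexed by an infinite set of integers $K$, such that $n_K\to\infty$.

\begin{definition}
Consider the inequalities
\[
\E_{\vec P_{-i}\sim\phi^{n_K-1}}\bigl[u\cdot v_K(\vec P_{-i},P)-u\cdot v_K(\vec P_{-i},Q)\bigr]\ge-\eps_K
\]
for all voters $i$, orderings $P,Q$ and beliefs $\phi\in\Phi_K$. A family is \emph{exactly strategy-proof} if they hold with $\eps_K=0$ for all $u$ consistent with $P$. It is \emph{nearly strategy-proof} if they hold with $\eps_K=o(1/n_K)$ for all $1/K$-coarse $u$ consistent with $P$.
\end{definition}

\subsection{Goals and Thresholds}

A \emph{goal} is a locally constant map $G:\D\to\C$ on a relatively open set $\D\subseteq\Delta$. A family \emph{meets} $G$ if, for every compact $Z\subset\D$, we have $v_K(G(\sh(\vec P)),\vec P)\to1$ uniformly over profiles with $\sh(\vec P)\in Z$. We use three kinds of goals.
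\begin{itemize}
\item For $1/2\le\beta<1$, the \emph{$\beta$-majority goal} prescribes $x$ wherever $\fp_x(\phi)>\beta$.
\item The \emph{Condorcet goal} prescribes $x$ wherever $x$ beats each rival by a strict majority.
\item Given $F:\Delta\to\C$, call $\phi$ \emph{stable} if $F$ is constant on a neighborhood of $\phi$ in $\Delta$. The other points are the ties of $F$. If the stable points are dense, we call $F$ a \emph{target}. Its goal is its restriction to the stable points.
\end{itemize}
A map defined by finitely many linear inequalities is locally constant outside finitely many hyperplanes, so it is a target. Examples are plurality, instant runoff and Borda, with a fixed order for breaking ties.

\begin{definition}[Bloc index]
A \emph{move from $P$ to $Q$}, where $P\ne Q$, is a pair $(\phi,\phi')$ in $\Delta$ with $\phi'=\phi+t(e_Q-e_P)$ and $t>0$. Its \emph{size} is $\min\{\phi'(P),\phi(Q)\}$. It is \emph{profitable} for a target $F$ if both points are stable and $F(\phi')\,P\,F(\phi)$. The \emph{bloc index} $\tau(F)$ is the supremum of the sizes of profitable moves, or $0$ if there are none.
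\end{definition}

Note that the size refers to the two blocs and not to the amount $t$ that moves.

\begin{definition}[Threshold]
A goal has \emph{threshold} $\theta^*$ if both of the following hold.
\begin{enumerate}
\item For every $\theta>\theta^*$ and all integers $n_K\ge\theta K^2/\ln K$, some exactly strategy-proof family of anonymous rules, defined for all large $K$, meets the goal.
\item For every $0<\theta<\theta^*$, no nearly strategy-proof family with $n_K\le\theta K^2/\ln K$ meets the goal.
\end{enumerate}
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
Fix $m\ge3$.
\begin{enumerate}
\item The goal of any target $F$ has threshold $H(\tau(F))$.
\item For $1/2\le\beta<1$, the $\beta$-majority goal has threshold $H((1-\beta)/3)$.
\item The Condorcet goal has threshold $H(1/6)$ if $m=3$ and $H(1/4)$ if $m\ge4$.
\end{enumerate}
\end{theorem}

\section{Strategy-Proof Voting above the Threshold}\label{sec:pos}

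\subsection{A General Framework}\label{sec:framework}

We first produce the wave of Step 1 from a count of ballots.

\begin{lemma}\label{lem:sine}
Fix $\theta>0$ and let $\ell=(\theta+o(1))K^2/\ln K$ be an integer. For large $K$ there is a function $s:\{0,\dots,\ell\}\to\R$ with the following properties.
\begin{enumerate}
\item The polynomial $S(t)=\E[s(\Bin(\ell,t))]$ satisfies $S(j/K)=0$ and $S'(j/K)=1$ for $j=0,\dots,K$.
\item $|s(k)|\le K^{-1+H(k/\ell)/\theta+o(1)}$, uniformly in $k$.
\end{enumerate}
\end{lemma}

Call a target \emph{grounded} if the first-place share of its winner is always at least some positive constant.

\begin{theorem}[General framework]\label{thm:framework}
Let $F$ be a target, let $\theta>H(\tau(F))$, and let $n_K\ge\theta K^2/\ln K$. Then some exactly strategy-proof family of anonymous rules, defined for all large $K$, meets the goal of $F$. If $F$ is grounded, the rules can be chosen Pareto efficient.
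\end{theorem}

Both statements are proved in Appendix \ref{app:framework}.

\subsection{Examples of the Framework}\label{sec:examples}

It remains to bound bloc indices, which is a purely combinatorial task. We begin with familiar rules.

\begin{lemma}\label{lem:indices}
Plurality and instant runoff are grounded and have bloc index $1/3$. Borda has bloc index $(m-1)/(2m+1)$.
\end{lemma}

Plurality and instant runoff both elect majority winners, but other rules do so with a smaller index.

\begin{lemma}\label{lem:maj}
For $1/2\le\beta<1$, some grounded target with bloc index at most $(1-\beta)/3$ extends the $\beta$-majority goal.
\end{lemma}

\begin{lemma}\label{lem:cond}
Some target with bloc index at most $1/4$ extends the Condorcet goal. If $m=3$, some target with bloc index at most $1/6$ does.
\end{lemma}

The idea is that moves between large blocs leave the shares of all small blocs unchanged. We may therefore choose a separate rule for each value of those shares, and that rule has to resist only a few orderings. The proofs are in Appendix \ref{app:examples}. Since $H$ is increasing on $[0,1/2]$, Theorem \ref{thm:framework} and Lemmas \ref{lem:maj} and \ref{lem:cond} give all the upper bounds in Theorem \ref{thm:main}.

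\section{Impossibility of Strategy-Proofness below the Threshold}\label{sec:neg}

Below the threshold, a family has a limit that is strategy-proof in the classical sense for moves between large blocs.

\begin{theorem}\label{thm:limit}
Let $0<\tau\le1/2$ and $0<\theta<H(\tau)$. Suppose that a nearly strategy-proof family with $n_K\le\theta K^2/\ln K$ meets a goal $G:\D\to\C$. Then for every finite set $X$ of interior points there is a map $W:X\to\Delta(\C)$ such that:
\begin{enumerate}
\item $W(\phi)=G(\phi)$ for $\phi\in X\cap\D$;
\item for each move $(\phi,\phi')$ in $X$ from $P$ to $Q$ of size at least $\tau$, we have $W(\phi)\succeq_PW(\phi')$ and $W(\phi')\succeq_QW(\phi)$.
\end{enumerate}
\end{theorem}

For the majority goals we combine this with a finite impossibility result.

\begin{lemma}\label{lem:four}
Let $L\ge3$ voters choose among the orderings $abc$, $acb$, $bca$, $cab$. No anonymous rule $W$ on these profiles has both of the following properties.
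\begin{enumerate}
\item A candidate ranked first by at least $L-1$ voters wins with probability $1$.
\item If a profile $N'$ arises from $N$ by one voter switching from $P$ to $Q$, then $W(N)\succeq_PW(N')$ and $W(N')\succeq_QW(N)$.
\end{enumerate}
\end{lemma}

Appendix \ref{app:neg} contains the proofs of Theorem \ref{thm:limit} and Lemma \ref{lem:four}.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
Let $H(\tau^*)$ be the claimed threshold. Suppose that a nearly strategy-proof family with $n_K\le\theta K^2/\ln K$ meets the goal, where $0<\theta<H(\tau^*)$. Choose $\tau<\tau^*$ with $\theta<H(\tau)$. In each case we contradict Theorem \ref{thm:limit}.

\paragraph{Targets.} There is a profitable move $(\phi,\phi')$ of size greater than $\tau$, say from $P$ to $Q$. Mixing both points with the same small weight of the uniform distribution makes them interior and preserves these properties. Then $W(\phi)=F(\phi)$ and $W(\phi')=F(\phi')$, which contradicts $W(\phi)\succeq_PW(\phi')$.

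\paragraph{Majority winners.} Let $N$ be the vector of counts of a profile in Lemma \ref{lem:four}, and let $\upsilon$ be uniform on $\P$. Associate with $N$ the interior point
\[
\phi_N=\tau(e_{abc}+e_{acb}+e_{bca}+e_{cab})+(1-4\tau-\eps)N/L+\eps\upsilon .
\]
A switch by one voter is a move of size at least $\tau$. If at least $L-1$ voters rank $x$ first, then $\fp_x(\phi_N)\ge\tau+(1-4\tau-\eps)(1-1/L)$. Since $1-3\tau>\beta$, this exceeds $\beta$ for small $\eps$ and large $L$. So $N\mapsto W(\phi_N)$ contradicts Lemma \ref{lem:four}.

\paragraph{Condorcet winners.} A majority winner is a Condorcet winner, which settles $m=3$. For $m\ge4$, take
\[
P_1=abcd,\qquad P_2=bdac,\qquad P_3=dcba,\qquad P_4=cadb,
\]
with indices modulo $4$. Their uniform mixture ties every pair from $\{a,b,c,d\}$. Let $\psi$ be an interior point with strict majorities for $a$ over $c$, $c$ over $d$, $d$ over $b$, and $b$ over $a$. A small perturbation of the uniform mixture of the four rotations of $acdb$ will do. For small $\eps>0$, put
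\[
\phi_0=\frac{1-\eps}{4}\sum_{j=1}^4e_{P_j}+\eps\psi,\qquad \phi_j=\phi_0+\eps(e_{P_j}-e_{P_{j-1}})\quad(1\le j\le4).
\]
The four moves $(\phi_0,\phi_j)$ have size at least $\tau$.

At $\phi_0$, all margins among $a,b,c,d$ have absolute value at most $\eps$. The move from $P_4$ to $P_1$ raises the margins of $b$ over $c$ and $d$ by $2\eps$ and preserves the win of $b$ over $a$. Also $b$ beats every candidate outside $\{a,b,c,d\}$. Hence $b$ is the Condorcet winner at $\phi_1$. The permutation $a\mapsto b\mapsto d\mapsto c\mapsto a$ sends $P_j$ to $P_{j+1}$ and preserves the majority cycle. So for every $j$, the Condorcet winner at $\phi_j$ is the second choice of $P_j$.

Now $W(\phi_j)\succeq_{P_j}W(\phi_0)$ forces $W(\phi_0)$ to give probability $0$ to the first choice of $P_j$. This excludes each of $a,b,c,d$. But $W(\phi_0)\succeq_{P_4}W(\phi_1)=b$ forces $W(\phi_0)$ to be supported on these four candidates, a contradiction.
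\end{proof}

We finish with the consequence for the model of \cite{LLP14}. There a rule is defined for every $n$. It has \emph{rate} $p$ if, whenever $n\ge p(1/\alpha)$, it is strategy-proof for all $\alpha$-coarse i.i.d.\ beliefs and $\alpha$-coarse utilities. We allow $p$ to be any function.

\begin{corollary}\label{cor:rate}
Suppose that a rule has rate $p$ and, as $n\to\infty$, meets a goal with threshold $\theta^*$. Then $\liminf_{K\to\infty}p(K)\ln K/K^2\ge\theta^*$, where $K$ ranges over the integers. In particular, no rule that meets the $\beta$-majority goal for some $\beta<1$ has rate $O(K^{2-\delta})$ with $\delta>0$.
\end{corollary}

\begin{proof}
Otherwise, for some $0<\theta<\theta^*$, we have $p(K)\le n_K:=\lfloor\theta K^2/\ln K\rfloor$ for infinitely many $K$. All beliefs in $\Phi_K$ are $1/K$-coarse. Restricting the rule to these electorates thus gives a nearly strategy-proof family that meets the goal, a contradiction.
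\end{proof}

\appendix

\section{Proofs for Section \ref{sec:framework}}\label{app:framework}

\begin{proof}[Proof of Lemma \ref{lem:sine}]
Put $\omega=2\pi K$ and
\[
z(k)=\frac1{\ell!}\int_0^\infty(x+i\omega)^kx^{\ell-k}e^{-x}\,dx .
\]
Two applications of the binomial theorem give
\begin{equation}\label{eq:taylor}
\E[z(\Bin(\ell,t))]=\frac1{\ell!}\int_0^\infty(x+i\omega t)^\ell e^{-x}\,dx=\sum_{j=0}^{\ell}\frac{(i\omega t)^j}{j!}.
\end{equation}

\paragraph{The size of $z(k)$.} Let $p=k/\ell$ and $\sigma=\omega\sqrt{p(1-p)}\le\pi K$. Deform the path of integration into the segment from $0$ to $-i\omega p$, followed by the ray $x=y-i\omega p$, $y\ge0$. The segment contributes at most $\omega^{\ell+1}/\ell!=o(1)$. On the ray, the weighted AM--GM inequality gives
\[
|x+i\omega|^k|x|^{\ell-k}=\Bigl[\bigl(y^2+\omega^2(1-p)^2\bigr)^p\bigl(y^2+\omega^2p^2\bigr)^{1-p}\Bigr]^{\ell/2}\le(y^2+\sigma^2)^{\ell/2}.
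\]
Let $\eps=1/\ln K$. For $y\ge(1-\eps)\ell$, the right side is at most
\[
y^\ell\exp\Bigl(\frac{\sigma^2}{2\ell(1-\eps)^2}\Bigr)=y^\ell K^{H(p)/\theta+o(1)}.
\]
For smaller $y$ we bound it by $(y+\sigma)^\ell$. That range contributes at most
\[
e^\sigma\Pr[\Gamma\le(1-\eps)\ell+\sigma]\le e^{\pi K-\Omega(\eps^2\ell)}=o(1)
\]
by a Chernoff bound, where $\Gamma$ is a sum of $\ell+1$ independent standard exponential variables. Hence $|z(k)|\le K^{H(p)/\theta+o(1)}$, uniformly in $k$.

\paragraph{Exact values on the grid.} Let $s_0=\mathrm{Im}(z)/\omega$ and $S_0(t)=\E[s_0(\Bin(\ell,t))]$. By \eqref{eq:taylor}, $S_0$ is the Taylor polynomial of $\sin(\omega t)/\omega$ of order $\ell$. So, for large $K$, both $|S_0(j/K)|$ and $|S_0'(j/K)-1|$ are at most $\omega^\ell/\ell!\le e^{-\ell}$.

Let $R(t)=\sum_h\rho_ht^h$ be the polynomial of degree at most $2K+1\le\ell$ with $R=S_0$ and $R'=S_0'-1$ at all grid points. The Hermite interpolation basis consists of
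\[
(t-j/K)\Lambda_j(t)^2\quad\text{and}\quad\bigl(1-2\Lambda_j'(j/K)(t-j/K)\bigr)\Lambda_j(t)^2,\qquad\text{where }\Lambda_j(t)=\prod_{h\ne j}\frac{Kt-h}{j-h}.
\]
The absolute values of the coefficients of $\Lambda_j$ sum to at most $(2K)^K$, and $|\Lambda_j'(j/K)|\le K^2$. Therefore $\sum_h|\rho_h|\le K^{O(K)}e^{-\ell}\le1/K$. Define
\[
s(k)=s_0(k)-\sum_h\rho_h\binom kh\Big/\binom\ell h .
\]
The ratio of binomial coefficients lies in $[0,1]$, and it has mean $t^h$ when $k\sim\Bin(\ell,t)$. Thus $S=S_0-R$ and $|s-s_0|\le1/K$, which gives both properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:framework}]
Write $\tau=\tau(F)$. We first treat $n=\lceil\theta K^2/\ln K\rceil$. Choose $\delta>0$ such that $H(p)/\theta\le1-3\delta$ for all $p\in[0,\tau+\delta]$. Put $r=\lceil\ln^2K\rceil$ and $\ell=n-r-1$, and take $s$ and $S$ from Lemma \ref{lem:sine}.

\paragraph{Menus.} Choose $\zeta\in\Delta$ so that $(M+\zeta)/(r+2)$ is stable for every vector $M$ of counts of $r+1$ ballots. This is possible because each of the finitely many conditions holds on a dense open set of $\zeta$. For a vector $N$ of counts of $r$ ballots, let
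\[
f_Q(N)=F\bigl((N+e_Q+\zeta)/(r+2)\bigr).
\]
Call $Q$ \emph{large in $N$} if $N_Q>\tau(r+2)$. Define the menu $O(N)=\{f_Q(N):Q\text{ large in }N\}$. If no ordering is large, let $O(N)=\{f_{Q_0}(N)\}$ for a fixed $Q_0$. For every $Q\in\P$, let $g_Q(N)$ be the member of $O(N)$ that $Q$ ranks highest.

If distinct $P$ and $Q$ are both large, then the points defining $f_P(N)$ and $f_Q(N)$ are stable and form a move of size greater than $\tau$. So $P$ does not prefer $f_Q(N)$ to $f_P(N)$. It follows that
\begin{equation}\label{eq:large}
g_P(N)=f_P(N)\quad\text{whenever $P$ is large in $N$.}
\end{equation}

\paragraph{A signed rule.} Split the voters uniformly at random into a chair $i$, a committee of $r$ voters with count vector $N$, and $\ell$ others, of whom $k_Q$ report $Q$. Averaging over the split, define
\begin{equation}\label{eq:w}
w(\vec P)=\E[f_{P_i}(N)]+(r+1)\sum_{Q\in\P}\E\bigl[(g_Q(N)-f_Q(N))\,s(k_Q)\bigr].
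\end{equation}
The map $w$ is anonymous and its entries sum to $1$, although some may be negative.

\paragraph{Incentives.} Let $\bar f,\bar f_Q,\bar g_Q$ be the means of $f_{P_i}(N),f_Q(N),g_Q(N)$ when the ballots are i.i.d.\ from $\phi$. The three groups are then independent, so
\[
\bar w(\phi)=\bar f(\phi)+(r+1)\sum_Q\bigl(\bar g_Q(\phi)-\bar f_Q(\phi)\bigr)S(\phi(Q)).
\]
This polynomial identity holds on $\Delta$, and hence on its affine hull. Since $f_{P_i}(N)$ is a symmetric function of $r+1$ ballots, \eqref{eq:deriv} gives $\partial_{PQ}\bar f=(r+1)(\bar f_P-\bar f_Q)$. At $\phi\in\Phi_K$ we have $S=0$ and $S'=1$ in every coordinate. Therefore
\[
\partial_{PQ}\bar w(\phi)=(r+1)\bigl(\bar g_P(\phi)-\bar g_Q(\phi)\bigr).
\]
Both $g_P(N)$ and $g_Q(N)$ lie in $O(N)$, and the first is the favorite of $P$. So $u\cdot\partial_{PQ}\bar w(\phi)\ge0$ for every $u$ consistent with $P$. By anonymity the $n$ terms of \eqref{eq:deriv} are equal, so $w$ satisfies every incentive inequality exactly.

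\paragraph{Nonnegativity.} Fix a profile and consider the expectation indexed by $Q$ in \eqref{eq:w}. For large $K$ there are two cases.
\begin{enumerate}
\item[(i)] The share of $Q$ is at most $\tau+\delta/2$. Then $k_Q/\ell\le\tau+\delta$ for every split, so $|s(k_Q)|\le K^{-2\delta}$.
\item[(ii)] The share of $Q$ exceeds $\tau+\delta/2$. By Hoeffding's inequality for sampling without replacement \cite{Hoe63}, $Q$ is large in $N$ except with probability $e^{-\Omega(r)}$. By \eqref{eq:large}, each entry of the expectation has absolute value at most $K^{O(1)}e^{-\Omega(r)}\le K^{-2\delta}/n$.
\end{enumerate}
Each entry of the second term in \eqref{eq:w} thus has absolute value at most $(r+1)\,m!\,K^{-2\delta}\le K^{-\delta}/m$. Let $v^0$ be the rule that elects a uniformly random candidate. Then
\[
v_K=\frac{w+K^{-\delta}v^0}{1+K^{-\delta}}
\]
is an anonymous voting rule, and it is exactly strategy-proof.

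\paragraph{The goal.} The lottery $v_K(\vec P)$ is within $O(K^{-\delta})$ of $\E[f_{P_i}(N)]$. Given a compact set $Z$ of stable points, there is $\rho>0$ such that $F$ is constant on the $\rho$-ball around each point of $Z$. If $\sh(\vec P)\in Z$, then Hoeffding's inequality gives $f_{P_i}(N)=F(\sh(\vec P))$ with probability $1-e^{-\Omega(r)}$. So the goal is met.

\paragraph{Pareto efficiency.} Suppose that $F$ is grounded. For large $r$, each $f_Q(N)$, and hence each $g_Q(N)$, is the first choice of a committee member. Let $t_x=\fp_x(\sh(\vec P))$. If $t_x=0$, then the entry of $w$ at $x$ is $0$. Otherwise $t_x\ge1/n$, and some committee member ranks $x$ first with probability at most $rt_x$. Cases (i) and (ii) now bound the entry at $x$ of the second term in \eqref{eq:w} by $(r+1)\,m!\,rK^{-2\delta}t_x\le K^{-\delta}t_x$ in absolute value. We may therefore take $v^0$ to be random dictatorship, which is strategy-proof and elects $x$ with probability $t_x$. The resulting rule always elects someone's first choice, so it is Pareto efficient.

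\paragraph{Larger electorates.} If $n_K>n$, apply the rule to a uniformly random set of $n$ voters. This preserves anonymity, exact strategy-proofness and Pareto efficiency. The chair and committee are still a uniform sample, so the goal is still met.
\end{proof}

\section{Proofs for Section \ref{sec:examples}}\label{app:examples}

\begin{proof}[Proof of Lemma \ref{lem:indices}]
A plurality winner has first-place share at least $1/m$. In instant runoff, an elimination at most doubles the tally of each survivor, so the winner starts with at least $2^{1-m}$. Thus both rules are grounded.

Consider a move from $P$ to $Q$ of size greater than $1/3$, and let $x,y$ be the first choices of $P,Q$. If $x=y$, this candidate wins at both points. Otherwise $x$ and $y$ are the top two candidates under plurality and the two finalists under instant runoff. The move can only help $y$ against $x$, so it is not profitable. Conversely, give $cba,bac,abc$ the shares $\frac13,\frac13-\eps,\frac13+\eps$, and move $3\eps$ from $cba$ to $bac$. For both rules the two points are stable and the winner changes from $a$ to $b$. So both indices are $1/3$.

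For Borda, the winner at a stable point has strictly the highest score. Suppose that a profitable move $(\phi,\phi')$ from $P$ to $Q$ changes the winner from $y$ to $x$. Let $\gamma_R$ be the score of $x$ minus that of $y$ on ballot $R$. Then $\gamma_Q>\gamma_P\ge1$, and $\gamma_R\ge-(m-1)$ for all $R$. Hence
\[
0>\sum_R\phi(R)\gamma_R\ge m\phi(P)+(m+1)\phi(Q)-(m-1),
\]
so the size is less than $(m-1)/(2m+1)$. Conversely, give the orderings $P=xy\cdots z$, $Q=xzy\cdots$ and $y\cdots zx$ shares proportional to $m-1$, $m-1$ and $3$. With these weights, $x$ and $y$ both score $2(m-1)^2$. Candidate $z$ scores $(m-1)(m-2)+3$, which is smaller, and all other candidates are below $y$ on every ballot. A short move from $P$ to $Q$ through this point is profitable, and its size approaches $(m-1)/(2m+1)$.
\end{proof}

\paragraph{Cells.} The next two proofs share a setup. Fix $\tau$ and a goal. Call $P$ \emph{major} at $\phi$ if $\phi(P)>\tau$. The \emph{cell} of $\phi$ consists of the points that have the same major orderings as $\phi$ and agree with $\phi$ on all other orderings. A move of size greater than $\tau$ is a move between major orderings inside one cell. A \emph{contender} of a cell is a candidate whom the goal prescribes somewhere in that cell.

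We define $F$ cell by cell, making all arbitrary choices by fixed priority orders. Cells with at most two contenders are treated as follows.
\begin{itemize}
\item With no contender, elect the first choice of a fixed major ordering. If there is no major ordering, the cell is a single point, and we elect the plurality winner.
\item With one contender, elect it.
\item With two contenders, elect the winner of their pairwise majority contest.
\end{itemize}
On these cells $F$ extends the goal, and no move inside a cell is profitable. Every condition used here and below describes a finite Boolean combination of half-spaces, because this class of sets is closed under projection. So $F$ will be a target.

\paragraph{The three-bloc rule.} Suppose that a cell has exactly three major orderings $P_a,P_b,P_c$, with distinct first choices $a,b,c$. Suppose also that we are given scores $\lambda_a,\lambda_b,\lambda_c$ with sum $0$, such that each $\lambda_x-\phi(P_x)$ is constant on the cell. Call $x$ \emph{strong} if $\lambda_x>0$. A unique strong candidate wins. If two are strong, the winner is the one ranked \emph{lower} by the major ordering of the third candidate. If none is strong, elect $a$. In this last case all scores vanish and each of $a,b,c$ wins nearby, so the point is not stable.

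No move inside the cell is profitable. To see this, move mass from $P_a$ to $P_b$, which leaves $\lambda_c$ fixed. If $\lambda_c\le0$, the strong sets at stable points occur in the order $\{a\},\{a,b\},\{b\}$, so the winner can only change from $a$ to $b$. If $\lambda_c>0$, they occur in the order $\{a,c\},\{c\},\{b,c\}$. The winner is first $a$ or $c$, then $c$, and then whichever of $b,c$ is lower in $P_a$. In both cases the outcome never improves for $P_a$. The other moves are symmetric.

\begin{proof}[Proof of Lemma \ref{lem:maj}]
Let $\tau=(1-\beta)/3$. A contender that tops no major ordering has constant first-place share on the cell. This share exceeds $\beta\ge1/2$, so it is then the only contender.

Consider a cell with at least three contenders. Each tops a major ordering. For each contender $x$, at most two major orderings have a different first choice, since otherwise $\fp_x<1-3\tau=\beta$ throughout the cell. Hence there are exactly three contenders $a,b,c$ and exactly three major orderings, one for each. Use the three-bloc rule with
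\[
\lambda_x=\fp_x-(\fp_a+\fp_b+\fp_c)/3 .
\]
If $\fp_a>\beta$, then $\fp_b<3\tau-\fp_c<2\tau$. Since $3\tau\le\beta$, we get $2\fp_b<4\tau\le\beta+\tau<\fp_a+\fp_c$. So $\lambda_b<0$, likewise $\lambda_c<0$, and $a$ wins.

Thus $F$ extends the goal and $\tau(F)\le\tau$. Every winner tops a major ordering or is a plurality winner, so $F$ is grounded.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cond}]
We need only treat cells with at least three contenders.

Let $\tau=1/4$. Two major orderings form a strict majority throughout the cell, so they cannot agree on a pair of contenders. As the cell is not a single point, it has exactly two major orderings $P,Q$, and they rank the contenders in opposite orders. At $\phi$, consider the candidates that are Condorcet winners at some point $\psi$ of the cell with $\psi(P)\le\phi(P)$. Elect the one that $P$ ranks highest. If there is none, elect the contender that $P$ ranks lowest.

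As $\phi(P)$ grows, the winner weakly improves for $P$ and weakly worsens for $Q$. So no move inside the cell is profitable. If $x$ is the Condorcet winner at $\phi$, then a contender $y$ with $yPx$ loses to $x$ at every such $\psi$. Hence $x$ is elected.

Now let $m=3$ and $\tau=1/6$. No three major orderings agree on a pair, since all candidates are contenders. There are two cases.

Suppose that some candidate $b$ is first or last in every major ordering. Elect $b$ if it is the Condorcet winner, and otherwise elect the majority winner between the other two. A move from an ordering with $b$ first cannot turn $b$ into the Condorcet winner, and a move from an ordering with $b$ last cannot unseat $b$. A move at neither end of which $b$ wins is decided by a pairwise majority. So no move inside the cell is profitable, and the goal is respected.

Otherwise each candidate is in the middle of some major ordering. Arrange the orderings in the hexagon $abc,bac,bca,cba,cab,acb$. Opposite vertices have the same middle candidate, and any three consecutive vertices agree on a pair. The major orderings thus meet every opposite pair and contain no three consecutive vertices. So they form an alternating triple, which after renaming is $abc,bca,cab$. Use the three-bloc rule with
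\[
\lambda_a=\phi(abc)+\phi(bac)-\tfrac13,\quad\lambda_b=\phi(bca)+\phi(cba)-\tfrac13,\quad\lambda_c=\phi(cab)+\phi(acb)-\tfrac13 .
\]
Suppose that $a$ is the Condorcet winner. Since $a$ beats $c$,
\[
\phi(abc)+\phi(bac)+\phi(acb)>\tfrac12>\phi(bca)+\phi(cba)+\phi(cab).
\]
As $\phi(acb)\le1/6<\phi(cab)$, we get $\lambda_a>0>\lambda_b$. The strong set is $\{a\}$ or $\{a,c\}$, and $bca$ ranks $a$ below $c$, so $a$ wins. The other two candidates are symmetric.
\end{proof}

\section{Proofs for Section \ref{sec:neg}}\label{app:neg}

\begin{lemma}\label{lem:high}
Let $U=\bar w$ for some $w:\P^n\to[0,1]$. Let $\phi$ be interior, and let $\eta\in\R^{\P}$ have coordinate sum $0$. With $\chi=\sum_R\eta_R^2/\phi(R)$, we have $|\partial_\eta^jU(\phi)|\le\sqrt{j!}\,(n\chi)^{j/2}$ for all $j\ge0$.
\end{lemma}

\begin{proof}
For $\vec P\sim\phi^n$, the variables $Y_i=\eta_{P_i}/\phi(P_i)$ are independent with mean $0$ and variance $\chi$. Since $U(\phi+t\eta)=\E[w\prod_i(1+tY_i)]$, the derivative equals $j!\,\E[w\sum_{|I|=j}\prod_{i\in I}Y_i]$. The products are orthogonal, so Cauchy--Schwarz bounds its absolute value by $j!\bigl(\binom nj\chi^j\bigr)^{1/2}$.
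\end{proof}

\paragraph{The kernel.} Let $T$ be the space of vectors in $\R^{\P}$ with coordinate sum $0$. It has dimension $\nu=m!-1$. On $T$ and on $\Delta$ we use Lebesgue measure in the coordinates left after deleting any one coordinate. Fix a smooth probability density on $T$ supported in the unit ball. Let $J=\lceil\ln^2K\rceil$, let $X_1,\dots,X_J$ be independent with this density, and let $\kappa$ be the density of $J^{-2}(X_1+\dots+X_J)$. It is supported in the ball of radius $1/J$. Placing each derivative on a different convolution factor gives
\begin{equation}\label{eq:kernel}
\|\partial_{\eta_1}\cdots\partial_{\eta_j}\kappa\|_1\le(CJ^2)^j\qquad(j\le J,\ |\eta_1|,\dots,|\eta_j|\le2)
\end{equation}
for a constant $C$.

\begin{lemma}\label{lem:quad}
Let $0<\tau\le1/2$, $0<\theta<H(\tau)$ and $n\le\theta K^2/\ln K$. Let $P\ne Q$, and let $Z$ be a compact set of interior points on which $P$ and $Q$ both have share at least $\tau$. Uniformly over $\phi_0\in Z$ and over $U$ as in Lemma \ref{lem:high},
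\[
\int\kappa(\phi-\phi_0)\,\partial_{PQ}U(\phi)\,d\phi=K^{-\nu}\sum_{\phi\in\Phi_K}\kappa(\phi-\phi_0)\,\partial_{PQ}U(\phi)+o(1).
\]
Moreover, $K^{-\nu}\sum_{\phi\in\Phi_K}\kappa(\phi-\phi_0)=1+o(1)$.
\end{lemma}

\begin{proof}
Write $\kappa_0(\phi)=\kappa(\phi-\phi_0)$. For large $K$ its support consists of interior points. The last assertion is a Riemann sum estimate, valid because the gradient of $\kappa$ is bounded by a fixed power of $J$.

Delete the coordinate $Q$. By Poisson summation, the weighted sum in the display equals $\sum_\xi I(\xi)$, where $\xi$ ranges over the vectors in $\Z^{\P}$ with $\xi_Q=0$ and
\[
I(\xi)=\int\kappa_0\,(\partial_{PQ}U)\,e^{-2\pi iK\langle\xi,\phi\rangle}d\phi=\int\bigl(2\pi iK\xi_P\,\kappa_0-\partial_{PQ}\kappa_0\bigr)\,U\,e^{-2\pi iK\langle\xi,\phi\rangle}d\phi .
\]
The term $I(0)$ is the integral in the statement. We show that the other terms sum to $o(1)$.

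\paragraph{Variances.} Let $\sigma(\xi)^2$ be the variance of $\xi_R$ for $R\sim\phi_0$, so that
\[
\sigma(\xi)^2=\sum_{\{R,R'\}}\phi_0(R)\phi_0(R')(\xi_R-\xi_{R'})^2 .
\]
Let $\mu>0$ be the least coordinate of any point of $Z$. The pairs containing $Q$ show that $\sigma(\xi)\ge\mu|\xi|$. If $\xi_P\ne0$, then the set $A=\{R:\xi_R=\xi_P\}$ contains $P$ and omits $Q$, so $\tau\le\phi_0(A)\le1-\tau$. Since $\xi$ is integral, the pairs separated by $A$ show that
\begin{equation}\label{eq:var}
\sigma(\xi)^2\ge\phi_0(A)(1-\phi_0(A))\ge\tau(1-\tau)\qquad\text{if }\xi_P\ne0 .
\end{equation}

\paragraph{One frequency.} Given $\xi\ne0$, set $\eta_R=\phi_0(R)(\xi_R-\langle\xi,\phi_0\rangle)/\sigma(\xi)$. Then $\eta\in T$, $\langle\xi,\eta\rangle=\sigma(\xi)$ and $\sum_R\eta_R^2/\phi_0(R)=1$. In particular $|\eta|\le1$, and $\sum_R\eta_R^2/\phi(R)\le1+O(1/J)$ on the support of $\kappa_0$. For $k<J$, Leibniz's rule, Lemma \ref{lem:high} and \eqref{eq:kernel} give
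\[
\|\partial_\eta^k(\kappa_0U)\|_1\le\sqrt{k!}\,B^k,\qquad\|\partial_\eta^k((\partial_{PQ}\kappa_0)U)\|_1\le CJ^2\sqrt{k!}\,B^k,
\]
where
\[
B=CJ^2+\sqrt{(1+O(1/J))\,\theta K^2/\ln K}=(1+o(1))K\sqrt{\theta/\ln K}
\]
can be chosen independently of $\xi$, $\phi_0$ and $U$. Integrating by parts $k$ times along $\eta$ yields
\begin{equation}\label{eq:freq}
|I(\xi)|\le\bigl(2\pi K|\xi_P|+CJ^2\bigr)\sqrt{k!}\,\Bigl(\frac{B}{2\pi K\sigma(\xi)}\Bigr)^k .
\end{equation}

\paragraph{Summing over frequencies.} For a constant $\sigma_0>0$, take
\[
k=\lfloor(2\pi K\sigma_0/B)^2\rfloor=(4\pi^2\sigma_0^2/\theta+o(1))\ln K .
\]
For large $K$ we have $\nu+2\le k<J$. If $\sigma(\xi)\ge\sigma_0$, then by Stirling's formula
\[
\sqrt{k!}\,\Bigl(\frac{B}{2\pi K\sigma(\xi)}\Bigr)^k\le\sqrt{\frac{k!}{k^k}}\Bigl(\frac{\sigma_0}{\sigma(\xi)}\Bigr)^{\nu+2}\le K^{-2\pi^2\sigma_0^2/\theta+o(1)}\,|\xi|^{-\nu-2}.
\]
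Note that $\sum_{\xi\ne0}|\xi|^{-\nu-1}$ converges. For the frequencies with $\xi_P\ne0$, \eqref{eq:var} allows $\sigma_0^2=\tau(1-\tau)$. By \eqref{eq:freq} they contribute at most $K^{1-H(\tau)/\theta+o(1)}=o(1)$. For the nonzero frequencies with $\xi_P=0$, take $\sigma_0=\mu$. The first factor in \eqref{eq:freq} is now only $CJ^2$, so they contribute at most $K^{-2\pi^2\mu^2/\theta+o(1)}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
For interior $\phi_0$ and large $K$, let
\[
W_K(\phi_0)=\int\kappa(\phi-\phi_0)\,\bar v_K(\phi)\,d\phi\in\Delta(\C).
\]
Pass to a subsequence along which $W_K$ converges on $X$, and call the limit $W$.

The lottery $W_K(\phi_0)$ is the mean of $v_K$ on a random profile. Since $J\to\infty$ and $n_K\to\infty$, the shares of that profile converge in probability to $\phi_0$. If $\phi_0\in\D$, then $G$ is constant on a compact neighborhood of $\phi_0$. As the family meets $G$, we obtain the first property.

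Let $(\phi,\phi')$ be a move in $X$ from $P$ to $Q$ of size at least $\tau$, and let $Z$ be the segment joining the two points. Fix $u$ consistent with $P$. For large $K$ it is $1/K$-coarse. By \eqref{eq:deriv}, $U=u\cdot\bar v_K$ then satisfies $\partial_{PQ}U\ge-n_K\eps_K=-o(1)$ on $\Phi_K$. Since $\kappa\ge0$, Lemma \ref{lem:quad} gives $\partial_{PQ}(u\cdot W_K)\ge-o(1)$ uniformly on $Z$. Integrating from $\phi'$ to $\phi$ and taking the limit, we get $u\cdot W(\phi)\ge u\cdot W(\phi')$. Hence $W(\phi)\succeq_PW(\phi')$. The reverse move from $Q$ to $P$ has the same size, which gives the other relation.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:four}]
Suppose that $W$ has both properties. Write a profile as $(p,t,q,r)$, the numbers of voters reporting $abc,acb,bca,cab$, and let $W_x$ be the probability of $x$. The set $\{a,b,c\}$ is a top segment of all four orderings. Its probability is therefore unchanged by every switch, so it equals $1$.

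Consequently, a switch away from $P$ cannot raise the probability of the first choice of $P$ or lower that of its third choice. A switch to $Q$ cannot lower the probability of the first choice of $Q$. We use three instances of this.
\begin{enumerate}
\item[(a)] Switches between $abc$ and $acb$ preserve $W_a$, and switches between $acb$ and $cab$ preserve $W_b$. So we may write $W_a=A(q,r)$ and $W_b=B(p,q)$.
\item[(b)] A switch from $abc$ to $bca$ does not lower $W_c$.
\item[(c)] A switch from $bca$ to $cab$ lowers neither $W_a$ nor $W_c$.
\end{enumerate}

If $t+r\le1$, then switching every $abc$ voter to $bca$ makes $b$ win surely. By (b), $W_c=0$ at such profiles. Comparing $(L-1-q,1,q,0)$ with $(L-1-q,0,q,1)$ and using (a), we get $A(q,0)=A(q,1)$ for all $q\le L-1$.

Hence, whenever $p+t+q=L-1$, the profiles $(p,t+1,q,0)$ and $(p,t,q,1)$ have the same lottery. By (c),
\[
W_c(p,t+1,q,0)=W_c(p,t,q,1)\ge W_c(p,t,q+1,0).
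\]
Candidate $a$ wins surely when $q=r=0$. Induction on $q$ now shows that $W_c=0$ whenever $r=0$. So $B(p,q)=1-A(q,0)$ does not depend on $p$, and we write it as $B(q)$.

If $p+t\le1$, then switching every $bca$ voter to $cab$ makes $c$ win surely. By (c), $W_a=0$ at such profiles. Apply (b) to the switch from $(1,0,q,L-1-q)$ to $(0,0,q+1,L-1-q)$. Since $W_a=0$ at both profiles, $B(q+1)\le B(q)$ for all $q\le L-1$. But $B(0)=0$ and $B(L)=1$, a contradiction.
\end{proof}

\end{document}
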